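# A Nested-Ball Proof of the Local Quadratic Convergence of the Levenberg-Marquardt Method under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F:R^n\to R^m$ be continuously differentiable. Suppose that, near a solution $x^*$ of $F(x)=0$, the linearization error of $F$ is of second order and $\|F(x)\|$ provides a local error bound. Yamashita and Fukushima proved that the Levenberg-Marquardt method with parameter $\|F(x^k)\|^2$, started within an explicit distance of $x^*$, converges to a solution, and that its distance to the solution set tends to zero quadratically. We give a short proof, with the same constants and the same starting region, by showing that certain balls around the iterates are nested. This single inclusion replaces the usual confinement and Cauchy arguments, and it also shows that the iterates themselves converge quadratically.

## 1 Introduction

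Let $F:R^n\to R^m$ be a continuously differentiable mapping for which the system

$$F(x)=0 \tag{1}$$

is solvable, and let $X^*$ be the closed set of its solutions. Norms are Euclidean, and $N(x,t)$ is the closed ball with center $x$ and radius $t$.

The Levenberg-Marquardt method (LMM) with unit step size moves from $x^k$ to $x^{k+1}:=x^k+d^k$, where

$$(F'(x^k)^TF'(x^k)+\mu_kI)\,d^k=-F'(x^k)^TF(x^k) \tag{2}$$

and $\mu_k>0$. If $x^k$ already solves (1), we put $d^k:=0$ instead. The classical local theory of LMM requires a nonsingular Jacobian. Yamashita and Fukushima [11] found that the following condition can take its place.

**Definition 1.1** *The residual $\|F(x)\|$ provides a local error bound on a set $N$ that meets $X^*$ if, for some $c>0$,*

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|\quad\forall x\in N.$$

This condition allows nonisolated solutions. For instance, $F(x)=\|x\|^2-1$ satisfies it on $R^2$ with $c=1$, and its solution set is a circle.

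The main theorem of [11] concerns the choice $\mu_k=\|F(x^k)\|^2$. Under a local error bound and a second-order bound on the linearization error, it gives an explicit ball of initial points from which $\{x^k\}$ converges to a solution and $\mathrm{dist}(x^k,X^*)$ tends to zero quadratically. Fan and Yuan [5] used the singular value decomposition to obtain quadratic convergence of the iterates themselves, for $\mu_k=\|F(x^k)\|^\eta$ with $\eta\in[1,2]$. Their approach remains in use [4]. Constrained systems are treated in [9], and [7] surveys the subject.

The direct proofs known to us go through the following stages.

1. The step length and the new distance to $X^*$ are estimated, on the hypothesis that the iterates involved lie in the region where the assumptions hold.
2. This hypothesis is justified by an induction over all earlier iterates, in which the recursion for the distances is unrolled and the step lengths are summed.
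3. The tails of the series of steps are estimated to show that $\{x^k\}$ is a Cauchy sequence.
4. If a rate for the iterates is wanted, the step length is then compared with the distance to the limit.

Stages 1–3 are Lemmas 2.1–2.3 and Theorem 2.1 of [11], and they recur in later work such as [1]. All four can be seen in [8, Section 2.1]. The frameworks of [6, 7] cover many methods at once by moving stages 2–4 into an abstract convergence theorem, which needs its own proof.

The aim of this paper is to dispense with stages 2–4. We surround each iterate with a ball whose radius is a fixed multiple of its distance to $X^*$, and check by one triangle inequality that each ball contains the next. The iterates then stay in the first ball, their limit is the common point of all the balls, and the radii bound the error. No recursion is unrolled and no series is summed. Each ball also contains every point at which the assumptions are used in the corresponding step, so stage 1 needs no hypothesis on the next iterate.

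The estimates of stage 1 are due to Yamashita and Fukushima, and we reprove them in full. Bounding a step by the decrease of a scalar quantity is also a classical idea. It underlies majorant proofs of the Newton-Kantorovich theorem [10] and Caristi's fixed point theorem [3]. Our contribution is the short proof that results when this quantity is a multiple of $\mathrm{dist}(x^k,X^*)$ itself.

Section 2 contains the whole proof of the theorem of [11]. In Section 3, which that proof does not need, we apply the same balls to the parameters of Fan and Yuan.

## 2 Quadratic Convergence of LMM by Nested Balls

For $\mu_k>0$, equation (2) says that the gradient of the convex function

$$\theta^k(d):=\|F(x^k)+F'(x^k)d\|^2+\mu_k\|d\|^2$$

vanishes at $d^k$. Hence $d^k$ minimizes $\theta^k$.

Our assumptions are those of [11], except that we do not require $b<1$.

**Assumption 2.1** *There are a point $x^*\in X^*$ and positive constants $b,c_1,c_2$ such that, for all $x,y\in N(x^*,b)$,*

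(a) $\|F(y)-F(x)-F'(x)(y-x)\|\le c_1\|y-x\|^2$,

(b) $c_2\,\mathrm{dist}(x,X^*)\le\|F(x)\|$.

**Assumption 2.2** *The parameter in (2) is $\mu_k=\|F(x^k)\|^2$.*

Being continuously differentiable, $F$ has a Lipschitz constant $L>0$ on $N(x^*,b)$. We use the same constants as [11]:

$$c_3:=\frac{\sqrt{c_1^2+c_2^2}}{c_2},\qquad c_4:=\sqrt{c_1^2+L^2},\qquad c_5:=\frac{c_4+c_1c_3^2}{c_2},\qquad r:=\min\left\{\frac{b}{2+4c_3},\frac1{2c_5}\right\}.$$

The balls are defined by

$$B_k:=N(x^k,2c_3\delta_k),\qquad\text{where }\ \delta_k:=\mathrm{dist}(x^k,X^*).$$

**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. If $B_k\subseteq N(x^*,b)$ and $c_5\delta_k\le1/2$, then*

$$\delta_{k+1}\le c_5\delta_k^2\le\delta_k/2\qquad\text{and}\qquad B_{k+1}\subseteq B_k.$$

**Proof.** We may assume $\delta_k>0$, since otherwise $x^{k+1}=x^k$. Let $z$ be a solution nearest to $x^k$. It lies in $B_k$ because $c_3\ge1$. Assumption 2.1 (b) and the Lipschitz bound give $c_2^2\delta_k^2\le\mu_k\le L^2\delta_k^2$. By the minimality of $d^k$ and Assumption 2.1 (a),

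$$\theta^k(d^k)\le\theta^k(z-x^k)\le(c_1^2\delta_k^2+\mu_k)\,\delta_k^2\le\min\{c_4^2\delta_k^4,\ \mu_kc_3^2\delta_k^2\}. \tag{3}$$

This bounds each of the two terms of $\theta^k(d^k)$. In particular $\|d^k\|\le c_3\delta_k$, so $x^{k+1}\in B_k$, and Assumption 2.1 yields

$$c_2\delta_{k+1}\le\|F(x^{k+1})\|\le\|F(x^k)+F'(x^k)d^k\|+c_1\|d^k\|^2. \tag{4}$$

By (3), the right-hand side is at most $(c_4+c_1c_3^2)\delta_k^2$. Thus $\delta_{k+1}\le c_5\delta_k^2\le\delta_k/2$. Finally, every $y\in B_{k+1}$ satisfies

$$\|y-x^k\|\le2c_3\delta_{k+1}+\|d^k\|\le2c_3\delta_k, \tag{5}$$

and so belongs to $B_k$. □

The conclusions of the lemma imply its hypotheses at the next index, and the theorem follows.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, and let LMM start from $x^0\in N(x^*,r)$. Then $\{x^k\}$ stays in $N(x^*,b/2)$ and converges to a point $\hat x\in X^*\cap N(x^*,b/2)$. Both $\{\mathrm{dist}(x^k,X^*)\}$ and $\{x^k\}$ converge quadratically: for every $k\ge0$,*

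$$\mathrm{dist}(x^{k+1},X^*)\le c_5\,\mathrm{dist}(x^k,X^*)^2,\qquad\|x^{k+1}-\hat x\|\le2c_3c_5\|x^k-\hat x\|^2. \tag{6}$$

**Proof.** Since $\delta_0\le\|x^0-x^*\|\le r$, we have $c_5\delta_0\le1/2$ and

$$B_0\subseteq N(x^*,(1+2c_3)r)\subseteq N(x^*,b/2).$$

By induction, Lemma 2.1 applies for every $k$. This gives the first inequality in (6), and shows that $\delta_k\to0$ and $B_0\supseteq B_1\supseteq\cdots$. These nested compact balls have a common point $\hat x$, and $\|x^k-\hat x\|\le2c_3\delta_k\to0$. Since $\mathrm{dist}(\hat x,X^*)=\lim\delta_k=0$, the point $\hat x$ is a solution. Therefore

$$\|x^{k+1}-\hat x\|\le2c_3\delta_{k+1}\le2c_3c_5\delta_k^2\le2c_3c_5\|x^k-\hat x\|^2.\qquad\square$$

Theorem 2.1 contains [11, Theorem 2.1], with the same radius $r$, the same rate constant $c_5$ and the same location of the limit. The second inequality in (6) goes beyond [11]. It gives the quadratic rate of the iterates, known from [5, 9], with an explicit constant that is valid from the first step.

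## 3 Application to Larger Parameters

We now replace Assumption 2.2 by the rule of Fan and Yuan [5].

**Assumption 3.1** *The parameter in (2) is $\mu_k=\|F(x^k)\|^\eta$, where $\eta\in[1,2]$.*

The balls $B_k$ stay the same, and only the estimate of $\delta_{k+1}$ changes. We obtain it by testing $\theta^k$ once more, at a solution nearest to $x^{k+1}$. Arguments that handle such large parameters without the singular value decomposition are already known [2, 6]. In particular, [2, Proposition 4] uses the same nearest solution, together with an estimate of the gradient of $\|F\|^2$. Put

$$c_6:=\max\left\{L,\ \frac{20c_1c_3^2}{c_2}+\frac{6c_3L}{c_2^2}\right\}.$$

**Lemma 3.1** *Let Assumptions 2.1 and 3.1 hold. If $B_k\subseteq N(x^*,b/2)$ and $c_6\delta_k\le1/2$, then*

$$\delta_{k+1}\le c_6\delta_k^2\le\delta_k/2\qquad\text{and}\qquad B_{k+1}\subseteq B_k.$$

**Proof.** Again we may assume $\delta_k>0$. Since $c_2\delta_k\le\|F(x^k)\|\le L\delta_k<1$, we have

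$$c_2^2\delta_k^2\le\mu_k\le L\delta_k.$$

The bound $\theta^k(d^k)\le\mu_kc_3^2\delta_k^2$ in (3) used only the lower estimate of $\mu_k$. Hence $\|d^k\|\le c_3\delta_k$, $x^{k+1}\in B_k$ and (4) remain valid.

Let $w$ be a solution nearest to $x^{k+1}$, and put $s:=\|w-x^k\|$. Then $\|w-x^*\|\le2\|x^{k+1}-x^*\|\le b$, and

$$s\le\|d^k\|+\delta_{k+1}\le2\|d^k\|+\delta_k\le3c_3\delta_k.$$

The first of these inequalities gives $s^2-\|d^k\|^2\le2s(s-\|d^k\|)\le2s\delta_{k+1}$. Moreover, $\theta^k(d^k)\le\theta^k(w-x^k)\le c_1^2s^4+\mu_ks^2$ by Assumption 2.1 (a). Consequently

$$\|F(x^k)+F'(x^k)d^k\|^2\le c_1^2s^4+2\mu_ks\,\delta_{k+1}\le(9c_1c_3^2\delta_k^2)^2+6c_3L\delta_k^2\delta_{k+1}.$$

We insert this in (4) and apply the arithmetic-geometric mean inequality:

$$
\begin{aligned}
c_2\delta_{k+1}&\le10c_1c_3^2\delta_k^2+\sqrt{6c_3L\delta_k^2\delta_{k+1}}\\
&\le\left(10c_1c_3^2+\frac{3c_3L}{c_2}\right)\delta_k^2+\frac{c_2}{2}\,\delta_{k+1}.
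\end{aligned}
$$

Thus $\delta_{k+1}\le c_6\delta_k^2\le\delta_k/2$, and (5) gives the inclusion. □

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and let LMM start from a point $x^0$ with*

$$\|x^0-x^*\|\le\min\left\{\frac{b}{2+4c_3},\frac1{2c_6}\right\}.$$

*Then all conclusions of Theorem 2.1 hold with $c_6$ in place of $c_5$.*

**Proof.** The choice of $x^0$ gives $B_0\subseteq N(x^*,b/2)$ and $c_6\delta_0\le1/2$, so Lemma 3.1 applies for every $k$ by induction. The balls are therefore nested, $\delta_{k+1}\le c_6\delta_k^2$ and $\delta_k\to0$. As in the proof of Theorem 2.1, their common point $\hat x$ is the limit of $\{x^k\}$, solves (1), and satisfies $\|x^{k+1}-\hat x\|\le2c_3\delta_{k+1}\le2c_3c_6\|x^k-\hat x\|^2$. □
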